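# Probabilistic analysis of the Vavasis–Ye condition number for an arbitrary sparsity pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd, Tunçel and Ye showed that the condition number $\bar\chi_A$ of linear programming satisfies $E(\ln\bar\chi_A)=O(\min\{m\ln n,n\})$ for a standard Gaussian $m\times n$ matrix $A$. We treat random matrices of full row rank with any fixed pattern of zeros. The remaining entries are independent, with densities at most $K\ge1$, variances at most one and light tails, and the columns of $E(A)$ have norm at most one. If the pattern has $\beta$ bases and its largest triangular submatrix with nonzero diagonal has order $d$, then
$$E(\ln\bar\chi_A)\le\ln\beta+d\ln K+13\,d\ln(en/d).$$
Without the tail assumption, this holds with $2\ln\beta$ in place of $\ln\beta$. In the worst case over such matrices, the bound has the right order for all $m,n,d$ and $K$. We also show that $E(\ln\bar\chi_A)=\ln\beta+o(n)$ when $K$ is bounded, $d=o(n)$, and $A$ is a light-tailed matrix of this kind with sufficiently many standard Gaussian columns appended.

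**Keywords:** Linear Programming, Interior-Point Methods, Probabilistic Analysis, Sparse Matrices.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, and consider the pair of linear programs
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty\le c\}.$$
The layered-step algorithm of Vavasis and Ye [16] solves them exactly in $O(n^{3.5}\ln(n\bar\chi_A))$ iterations, whatever $b$ and $c$ are. Here $\bar\chi_A$ is the supremum of $\|A^T(ADA^T)^{-1}AD\|$ over positive diagonal matrices $D$. By [15, Theorem 1],
$$\bar\chi_A=\max\{\|B^{-1}A\|:\ B\text{ a basis of }A\}.\tag{1}$$
Dadush, Huiberts, Natura and Végh [5] reduced the iteration bound to $O(n^{2.5}\ln n\,\ln(n\bar\chi^*_A))$, where $\bar\chi_A^*=\inf_D\bar\chi_{AD}\le\bar\chi_A$.

Todd, Tunçel and Ye [15] proved that $E(\ln\bar\chi_A)=O(\min\{m\ln n,n\})$ for standard Gaussian $A$. More is now known about dense matrices with $n/m$ tending to a constant greater than one. Rademacher and Shu [8] showed that some basis of a Gaussian matrix is exponentially ill-conditioned. Shmalo [13] found that $\ln\max_B\|B^{-1}\|=\ln\binom nm+o(n)$ in probability (see also Häggblom [7]). This law was extended to i.i.d. centered subgaussian entries with bounded density in [18, 19].

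Constraint matrices usually have many zeros, and zeros change the problem. The inverse of a triangular Gaussian matrix has norm $2^{m+o(m)}$ (Viswanath and Trefethen [17]). A bidiagonal matrix can remain exponentially ill-conditioned when its nonzero entries are perturbed (Sankar, Spielman and Teng [12]). The bounds of Rudelson and Zeitouni [11] and Cook [4] for structured square matrices require a well-connected pattern or a diagonal shift. Cheung and Cucker [3] allow every pattern, but they study componentwise condition numbers.

In this note we bound $E(\ln\bar\chi_A)$ for every pattern. For $K\ge1$, call a random matrix $A$ with $m$ rows *$K$-admissible* if

- (A1) its entries are independent, and each is either identically zero or has a density bounded by $K$ and variance at most one;
- (A2) each column of $E(A)$ has norm at most one;
- (A3) it has rank $m$ with probability one.

Write $\|\xi\|_{L^q}=(E|\xi|^q)^{1/q}$ for $q>0$. We call $A$ *light-tailed* if $\|a_{ij}-E(a_{ij})\|_{L^q}\le q$ for all $i,j$ and all $q\ge2$. Gaussian and uniform entries of variance at most one qualify. Gaussian noise of standard deviation $\varepsilon\le1$ on a prescribed set of positions, as in smoothed analysis, corresponds to $K=1/\varepsilon$.

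The *pattern* of $A$ is the 0–1 matrix $P$ marking the entries that are not identically zero. With probability one, it determines the number $\beta\le\binom nm$ of bases. Its *triangle number* $d\le m$ is the largest order of a square submatrix that can be made triangular, with ones on the diagonal, by permuting rows and columns. This parameter is familiar from minimum rank problems [1]. A dense pattern has $d=1$.

Our main result (Theorem 1) is that every light-tailed $K$-admissible matrix satisfies
$$E(\ln\bar\chi_A)\le\ln\beta+d\ln K+13\,d\ln(en/d).$$
Without light tails, only the coefficient of $\ln\beta$ changes, to 2. For bounded $K$, the estimate of [15] therefore holds for every pattern and every admissible distribution. If, in addition, the tails are light and $d=o(n)$, the upper bound $\ln\binom nm+o(n)$ of the dense case persists. The main tool is an expansion of each cofactor in minors obtained by deleting at most $d$ rows and columns (Lemma 2).

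Section 5 gives two converses. First, the term $\ln\beta$ is attained, up to a stated error, for every light-tailed admissible matrix once enough Gaussian columns are appended, even after optimal rescaling. Second, the worst case over $K$-admissible matrices of triangle number at most $d$ is $\Theta(\ln\binom nm+d\ln(eKn/d))$. Discrete distributions are not covered.

## 2 What does the pattern control?

For a matrix $X$, let $X[I,J]$ be the submatrix with rows $I$ and columns $J$, and let $X(I,J)$ be what remains when these are deleted. We abbreviate $X(\{i\},\{j\})$ to $X(i,j)$. The determinant and permanent of an empty matrix are one.

An *edge* of $P$ is the position of a one, and a *matching* is a set of edges in distinct rows and columns. The permanent $\operatorname{per}P$ of a square pattern counts its perfect matchings. For a matching $\nu$, put $X^\nu=\prod_{(i,j)\in\nu}x_{ij}$. Under (A1), a set of columns is linearly independent with probability one if some matching covers it, and is dependent otherwise.

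**Lemma 1** *Let $P$ be an $s\times s$ pattern with a perfect matching. Then $\operatorname{per}P(i,j)\le2^s\operatorname{per}P$ for all $i,j$.*

**Proof.** Let $\mu$ be a perfect matching of $P(i,j)$. It is not a maximum matching of $P$, so it has an augmenting path from row $i$ to column $j$. Choose a shortest one. It has rows $i=i_1,\dots,i_t$ and columns $j_1,\dots,j_t=j$, where the $(i_k,j_k)$ are edges and $(i_{k+1},j_k)\in\mu$. By minimality, $(i_k,j_l)$ is not an edge for $l>k$.

Let $\mu'$ be the augmented matching, and let $F=\{(i_k,j_k):k\le t\}\subseteq\mu'$. The unordered set $F$ determines the path. Indeed, after the first $k-1$ edges of $F$ are removed, $i_k$ is the only remaining row of $F$ with exactly one edge to the remaining columns of $F$. Hence $\mu\mapsto(\mu',F)$ is injective, and there are at most $2^s\operatorname{per}P$ such pairs. ∎

The triangle number enters through the next lemma. Given $i$ and $j$, call a pair $(I,J)$ *short* if
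$$i\in I,\qquad j\in J,\qquad |I|=|J|\le d,\qquad \operatorname{per}P[I,J]>0.$$

**Lemma 2** *Let $P$ be a square pattern with a perfect matching and triangle number at most $d$. Fix $i$ and $j$. There are numbers $\lambda_\nu\in[-1,1]$ such that every matrix $B$ vanishing outside $P$ satisfies*
$$\det B(i,j)=\sum_{(I,J)\ \mathrm{short}}c_{IJ}(B)\det B(I,J),\qquad c_{IJ}(B)=\sum_\nu\lambda_\nu B^\nu,\tag{2}$$
*where $\nu$ runs over the perfect matchings of $P[I\setminus\{i\},J\setminus\{j\}]$.*

**Proof.** For a set $I$ of rows, let $\Gamma(I)$ be the set of columns joined to $I$ by an edge. Let $\hat I\supseteq I$ consist of the rows all of whose edges go to $\Gamma(I)$. Put
$$k(I)=|\Gamma(I)|-|\hat I|+1.$$
Since $P$ has a perfect matching, $k(I)\ge1$. An *exit* of $I$ is an edge whose column is in $\Gamma(I)$ and whose row is outside $\hat I$.

Let $\mu$ be a perfect matching of $P(i,j)$, and suppose that $i\in I$ and $j\notin\Gamma(I)$. Then $\mu$ covers all of $\Gamma(I)$, and matches exactly $|\hat I|-1$ of these columns to rows of $\hat I$. So $\mu$ contains exactly $k(I)$ exits of $I$. This number is the same for all $\mu$.

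Now explore $\mu$ at random, starting with $I=\{i\}$ and $\nu=\emptyset$. While $j\notin\Gamma(I)$, choose uniformly one of the exits of $I$ in $\mu$, add it to $\nu$, and add its row to $I$. On stopping, let $J$ consist of $j$ and the columns of $\nu$.

We claim that $(I,J)$ is short. Each row of $I$ has an edge to a column that is joined to no earlier row. These rows and columns form a triangular submatrix, so $|I|\le d$. Next, $j$ is joined to some row of $I$, and each row other than $i$ is matched by $\nu$ to a column joined to an earlier row. Tracing back from $j$ gives an augmenting path for $\nu$ inside $P[I,J]$. Thus $\operatorname{per}P[I,J]>0$.

A sequence of edges obeying the rules of the exploration is produced with probability zero if it is not contained in $\mu$. Otherwise its probability is the product of the numbers $1/k(I)$ met along the way. Neither the rules nor this product depend on $\mu$. So the probability of ending with $\nu$ has a common value $w_\nu\in[0,1]$ for all $\mu\supseteq\nu$; we put $w_\nu=0$ if there is no such $\mu$. In particular,
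$$\sum_{\nu\subseteq\mu}w_\nu=1\quad\text{for every }\mu .$$
Therefore
$$\det B(i,j)=\sum_\mu\operatorname{sgn}(\mu)B^\mu=\sum_\nu w_\nu\sum_{\mu\supseteq\nu}\operatorname{sgn}(\mu)B^\mu .$$
The inner sum equals $\pm B^\nu\det B(I,J)$, with a sign determined by $\nu$. Take $\lambda_\nu=\pm w_\nu$. ∎

## 3 Two Moment Inequalities

After dividing (2) by $\det B$, we must bound the two factors in each term. The first can be as large as $(\operatorname{per}P[I,J])^{1/2}$, but the second is correspondingly small. We use two known facts.

- (F1) If $q\ge2$, $X,Y\in L^q$ and $E(Y\mid X)=0$, then $\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2$ (Rio [9]).
- (F2) If the $z_l$ are independent with densities at most $K$, and $\sum t_l^2=1$, then $\sum t_lz_l$ has density at most $\sqrt2K$ (Rogozin and Ball; see [10, Theorem 1.2]).

**Lemma 3** *In Lemma 2, let $B$ be $K$-admissible with pattern $P$. Let $q\ge2$, and suppose that the entries of $B-E(B)$ have $L^q$ norms at most $M$, where $M\ge1$. For a short pair with $|I|=s$,*
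$$\|c_{IJ}(B)\|_{L^q}\le(2M\sqrt q)^s(\operatorname{per}P[I,J])^{1/2}.$$

**Proof.** Write $B=\bar B+W$ with $\bar B=E(B)$. Then
$$c_{IJ}(B)=\sum_\alpha x_\alpha W^\alpha,\qquad x_\alpha=\sum_{\nu\supseteq\alpha}\lambda_\nu\bar B^{\nu\setminus\alpha},$$
where $\alpha$ runs over matchings with fewer than $s$ edges. This polynomial is affine in each entry of $W$. Applying (F1) to one entry at a time gives
$$\|c_{IJ}(B)\|_{L^q}^2\le(qM^2)^s\sum_\alpha x_\alpha^2 .$$
Let $n_\alpha$ be the number of $\nu$ containing $\alpha$. By the Cauchy–Schwarz inequality,
$$x_\alpha^2\le n_\alpha\sum_{\nu\supseteq\alpha}(\bar B^{\nu\setminus\alpha})^2\le n_\alpha .\tag{3}$$
The second inequality holds by (A2), since the sum is at most a product of squared column norms of $\bar B$. Finally, Lemma 1 gives
$$\sum_\alpha n_\alpha=2^{s-1}\operatorname{per}P[I\setminus\{i\},J\setminus\{j\}]\le4^s\operatorname{per}P[I,J].\qquad ∎$$

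The induction in the next proof follows Barvinok's analysis of determinant estimators for the permanent [2].

**Lemma 4** *Let $F$ be a polynomial in $s$ disjoint groups of variables, affine in each group. Let $H>0$ be the Euclidean norm of the vector of its coefficients of degree $s$. If the variables are independent with densities at most $K$, then for $0<\theta<1$,*
$$E(|F|^{-\theta})\le\left(\frac{(3K)^\theta}{1-\theta}\right)^sH^{-\theta}.$$

**Proof.** We may assume $H=1$. The case $s=0$ is trivial. For $s\ge1$, write $F=F_0+\sum_{l\ge1}z_lF_l$, where the $z_l$ form the first group. Let $h_l$ be the vector of coefficients of degree $s-1$ of $F_l$, so that $\sum_{l\ge1}\|h_l\|^2=1$. Once the $z_l$ are fixed, the coefficients of degree $s-1$ in the other variables form the vector $v=h_0+\sum z_lh_l$. By induction, it suffices to prove
$$E(\|v\|^{-\theta})\le(3K)^\theta/(1-\theta).$$

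A random variable $\xi$ with density at most $\rho$ satisfies
$$E(|\xi|^{-\theta})\le\int_{-1/(2\rho)}^{1/(2\rho)}\rho|x|^{-\theta}dx=\frac{(2\rho)^\theta}{1-\theta}.$$
Let $g$ be an independent standard Gaussian vector, and put $\omega=E(|g_1|^{-\theta})$. Conditioning first on $v$, and then instead on $g$ and using (F2), we get
$$\omega\,E(\|v\|^{-\theta})=E(|g^Tv|^{-\theta})\le\frac{(3K)^\theta}{1-\theta}\,E\Big(\Big(\sum_{l\ge1}(g^Th_l)^2\Big)^{-\theta/2}\Big).$$
The last sum is a positive semidefinite quadratic form in $g$ of trace one, hence a convex combination of squares of $N(0,1)$ variables. Since $x^{-\theta/2}$ is convex, the last expectation is at most $\omega$. ∎

Together, these lemmas bound the inverse of a single basis.

**Proposition 1** *Let $B$ be a $K$-admissible $m\times m$ matrix with triangle number at most $d\le m$. Let $q$ and $M$ be as in Lemma 3, and put $p=q/(q+2)$. Then*
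$$\big(E\|B^{-1}\|^p\big)^{1/p}\le\big(16KMq^{3/2}(2em/d)^4\big)^d .$$

**Proof.** By Cramer's rule and Lemma 2, $\|B^{-1}\|$ is at most the sum of $RY$ over all $i,j$ and all short pairs, where
$$R=\frac{|c_{IJ}(B)|}{(\operatorname{per}P[I,J])^{1/2}},\qquad Y=\frac{(\operatorname{per}P[I,J])^{1/2}\,|\det B(I,J)|}{|\det B|}.$$
Fix a term with $|I|=s$, and condition on the entries outside $I\times J$. Then $\det B$ is a polynomial in the random entries of $B[I,J]$, affine in each row. Its part of degree $s$ is $\pm\det B[I,J]\det B(I,J)$, whose coefficient norm is the numerator of $Y$.

If this numerator vanishes, then $Y=0$. Otherwise Lemma 4 applies. With $\theta=q/(q+1)$ it gives
$$\|Y\|_{L^\theta}\le\big(3K(q+1)^{1+1/q}\big)^s\le(8Kq)^s .$$
As $1/p=1/q+1/\theta$, Hölder's inequality and Lemma 3 yield $\|RY\|_{L^p}\le(16KMq^{3/2})^d$.

The number of terms is at most
$$\sum_{s\le d}s^2\binom ms^2\le d^2(em/d)^{2d}\le(2em/d)^{2d}.$$
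The result follows because $x^p$ is subadditive and $1/p\le2$. ∎

## 4 Analysis of Random Sparse A

We pass from one basis to all bases by the fractional moment argument of [15]. We shall often use that $x\ln(en/x)$ increases on $[1,n]$. In particular, $\ln(en)\le d\ln(en/d)$.

**Theorem 1** *Let $A\in\mathbb R^{m\times n}$, $n>m$, be $K$-admissible, with $\beta$ bases and triangle number $d$. Then*
$$E(\ln\bar\chi_A)\le\gamma\ln\beta+d\ln K+13\,d\ln(en/d),$$
*where $\gamma=1$ if $A$ is light-tailed, and $\gamma=2$ otherwise.*

**Proof.** In the light-tailed case take $q=M=2n/d$. Otherwise take $q=2$ and $M=1$. In both cases,
$$\ln\big(16Mq^{3/2}(2em/d)^4\big)\le6.5\ln(n/d)+11.3 .$$
So Proposition 1 shows that every basis satisfies
$$\big(E\|B^{-1}\|^p\big)^{1/p}\le K^d(en/d)^{11.3d},\qquad p=q/(q+2).\tag{4}$$
Also $E\|A\|^2\le mn+n\le n^2$, so $E(\ln\|A\|)\le\ln n$. By (1) and Jensen's inequality,
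$$\begin{aligned}
E(\ln\bar\chi_A)&\le\ln n+\frac1p\ln\sum_BE\|B^{-1}\|^p\\
&\le(1+2/q)\ln\beta+d\ln K+12.3\,d\ln(en/d).
\end{aligned}$$
This settles the case $q=2$. For $q=2n/d$, the bound $\beta\le2^n$ gives $(2/q)\ln\beta\le d\ln2\le0.7\,d\ln(en/d)$. ∎

Since $d\le m$ and $\beta\le(en/m)^m$, we obtain

**Corollary 1** *Every $K$-admissible $A\in\mathbb R^{m\times n}$, $n>m$, satisfies*
$$E(\ln\bar\chi_A)\le m\ln K+15\,m\ln(en/m)=m\ln K+O(\min\{m\ln n,n\}).$$

Theorem 1 is stronger when $d$ is small. If the rows have only $k$ different supports, as in block-angular or staircase problems with $k$ blocks of rows, then $d\le k$. Most patterns of growing average degree also have small $d$. A triangular submatrix of order $2k$ contains a $k\times k$ block of zeros. If each edge is present independently with probability $\tau$, such a block exists with probability at most $4^n(1-\tau)^{k^2}$. Hence $d=O(\sqrt{n/\tau})$ with probability tending to one, and this is $o(n)$ whenever $n\tau\to\infty$.

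The same bound applies to the second measure studied in [15]. Let $\sigma_j$ be the largest $j$th component of a nonnegative vector of 1-norm one that lies in the nullspace or the row space of $A$, and let $\sigma(A)=\min_j\sigma_j$.

**Corollary 2** *Under the hypotheses of Theorem 1,*
$$E(|\ln\sigma(A)|)\le\gamma\ln\beta+d\ln K+14\,d\ln(en/d).$$

**Proof.** For each $j$, one of the two subspaces contains a nonnegative vector with $j$th component one, by strict complementarity. By conformal decomposition, it can be chosen with minimal support in that subspace. Its other nonzero components are then, up to sign, entries of some $B^{-1}A$. By (1), its 1-norm is at most $n\bar\chi_A$. Thus $1/(n\bar\chi_A)\le\sigma(A)\le1$. ∎

Condition (A2) can be relaxed so as to include, for example, entries uniform on $[0,1]$.

**Corollary 3** *In Theorem 1, replace (A2) by the condition $|E(a_{ij})|\le1$ for all $i,j$. Then*
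$$E(\ln\bar\chi_A)\le\gamma\ln\beta+\min\{d\ln K+14\,d\ln(en),\ \ m\ln K+14\,m\ln(en/m)\}.$$

**Proof.** The first bound follows from Theorem 1 applied to $A/\sqrt m$, which is $K\sqrt m$-admissible.

For the second, note that every real $k\times k$ matrix satisfies $(\det X)^2\le e^k\operatorname{per}(x_{ij}^2)$. By continuity and Sinkhorn's scaling theorem [14], it suffices to check this when $(x_{ij}^2)$ is doubly stochastic. Then $(\det X)^2\le1$ by Hadamard's inequality, and the permanent is at least $k!/k^k\ge e^{-k}$ by the theorem of Egorychev and Falikman [6].

Now repeat the proofs with $d=m$. In place of (2), use the single term in which $I$ and $J$ contain all indices and $c_{IJ}=\det B(i,j)$. In Lemma 3, each $x_\alpha$ is then a signed minor of $\bar B$, so (3) is replaced by $x_\alpha^2\le e^mn_\alpha$. We also have $E\|A\|^2\le2n^2$. These two changes add at most $m/2+(\ln2)/2\le m$ to the final bound. ∎

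## 5 How sharp is the bound?

Throughout this section, $g$ denotes an $N(0,1)$ variable. We use $-1<E(\ln|g|)<0$ and $E(\max\{\ln|g|,0\})\le E|g|/e<0.3$. Put
$$L=d\ln(eKn/d),$$
so that $L\ge d$ and $L\ge\ln(en)$.

Call a set $S$ of columns *loose* if every nonempty $S_0\subseteq S$ has edges to more than $|S_0|$ rows. By Hall's theorem, a loose set remains independent when any nonzero column is added.

**Lemma 5** *Every basis contains a loose set of at least $m-d$ columns.*

**Proof.** Fix a perfect matching $\mu$ of the basis. Call a nonempty set of its columns *tight* if it has edges only to the rows matched to it by $\mu$. A set with no tight subset is loose. A nonempty intersection of tight sets is tight, so the minimal tight sets are disjoint and are joined to disjoint sets of rows. One edge of $\mu$ from each gives a diagonal submatrix, so there are at most $d$ of them. Delete one column from each. ∎

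Let $A=[A',G,a,a']$ be light-tailed and $K$-admissible, where $[G,a,a']$ is standard Gaussian, $G$ has $u+v$ columns, and $A'$ may be empty. Let $\mathcal S$ be a nonempty family of loose sets of $m-1-u$ columns of $A'$. For $S\in\mathcal S$ and a set $U$ of $u$ columns of $G$, let $y_{SU}$ be a unit normal to the hyperplane spanned by $S\cup U$. Put
$$Q=\binom{u+v}u,\qquad N=|\mathcal S|\,Q,\qquad h=\min\{u,v\},\qquad\delta=\min_{S,U}|y_{SU}^Ta|.$$

For $|\mathcal S|=1$, the second moment calculation in the next lemma is essentially that of Shmalo [13]. The additional step uses (4) to separate normals that differ only in their sparse columns. Part (i) uses the scaling invariance of products of circuit ratios, as in [5].

**Lemma 6** *(i) $E(\ln\bar\chi_A^*)\ge E(\ln(1/\delta))-1$.*

*(ii) Suppose that $Q\ge e^{17L}$, or that $|\mathcal S|=1$ and $Q\ge n^4$. Then*
$$E(\ln(1/\delta))\ge(1-9/h)\ln N-\ln n-1 .$$

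**Proof.** (i) For the basis $B=[S,U,a]$, the last component of $B^{-1}a'$ is $y_{SU}^Ta'/y_{SU}^Ta$. Let $\kappa$ be the largest absolute value of these ratios, and define $\kappa'$ by exchanging $a$ and $a'$. Column scaling multiplies $\kappa$ and $\kappa'$ by reciprocal factors, so (1) gives $\bar\chi^*_A\ge\sqrt{\kappa\kappa'}$. The two variables have the same distribution. The normal attaining $\delta$ is independent of $a'$, so $E(\ln\kappa)\ge E(\ln(1/\delta))+E(\ln|g|)$.

(ii) In both cases $Q\ge n^4$. Put $T=N/n$, so that $8\le T\le2^n$. Choose $\epsilon$ with $\Pr(|g|\le\epsilon)=1/T$; then $\epsilon\le2/T$. Let $Z$ count the pairs $(S,U)$ with $|y_{SU}^Ta|\le\epsilon$, so that $E(Z)=N/T$.

Let $y$ and $y'$ be fixed unit vectors at angle $\phi$. Given $y^Ta$, the variable $y'^Ta$ is Gaussian with standard deviation $\sin\phi$. So both lie in $[-\epsilon,\epsilon]$ with probability at most $T^{-2}\min\{T,1/\sin\phi\}$. Hence
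$$\Pr(\delta\le\epsilon)\ge\frac{(EZ)^2}{E(Z^2)}\ge\frac1{\mathcal E},$$
where $\mathcal E$ is the average of $E(\min\{T,1/\sin\phi\})$ over the $N^2$ ordered pairs $y=y_{SU}$, $y'=y_{S'U'}$. The fraction of pairs with $|U\setminus U'|=k$ is $\pi_k=\binom uk\binom vk/Q$.

*Pairs with $k\ge1$.* Condition on all columns outside $U\setminus U'$. Then $y'$ is fixed, and $y$ is, up to sign, uniform on the unit sphere of a subspace of dimension $k+1$. Thus $|\cos\phi|\le|w_1|$, with $w$ uniform on the unit sphere of $\mathbb R^{k+1}$. For $k\ge2$,
$$E(1/\sin\phi)\le\frac{\int_0^\pi\sin^{k-2}x\,dx}{\int_0^\pi\sin^{k-1}x\,dx}\le\frac{\int_0^\pi\sin^{k-2}x\,dx}{\int_0^\pi\sin^{k}x\,dx}=\frac k{k-1}\le1+\frac3{k+1}.$$
For $k=1$ we have $\Pr(\sin\phi\le x)\le x$, so $E(\min\{T,1/\sin\phi\})\le1+\ln T$. Moreover, $\pi_1\ln T\le n^3/Q\le1/n$. By Vandermonde's identity,
$$\sum_{k\ge0}\frac{\pi_k}{k+1}=\frac{u+v+1}{(u+1)(v+1)}\le\frac2h .$$
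These pairs therefore contribute at most $1+1/n+6/h$ to $\mathcal E$.

*Pairs with $k=0$ and $S=S'$.* These contribute $T/N=1/n$.

*Pairs with $k=0$ and $S\ne S'$.* Choose a column $a_t\in S'\setminus S$. Since $S$ is loose, $a_t$ is nonzero and the columns of $U$ are dense, $B=[S,U,a_t]$ is a basis. As $y'^Ta_t=0$,
$$1/\|B^{-1}\|\le\|B^Ty\|=|y^Ta_t|\le\|a_t\|\sin\phi .$$
Thus $1/\sin\phi\le X:=\|a_t\|\,\|B^{-1}\|$. Take $q=2n/d$ and $\eta=q/(q+3)$. The $L^q$ norm of $\|a_t\|$ is at most $1+mq\le n^3\le e^{3L}$. By (4) and Hölder's inequality, $\|X\|_{L^\eta}\le e^{14.3L}$. Hence
$$E(\min\{T,X\})\le T^{1-\eta}E(X^\eta)\le2^{3d/2}e^{14.3L}\le e^{16L}.$$
Such pairs occur only if $|\mathcal S|>1$, and then they contribute at most $e^{16L}/Q\le1/n$.

Altogether $\mathcal E\le1+9/h$, so $\Pr(\delta\le\epsilon)\ge1-9/h$. Since $\delta$ is at most the absolute value of an $N(0,1)$ variable,
$$E(\ln(1/\delta))\ge\Pr(\delta\le\epsilon)\ln(T/2)-0.3\ge(1-9/h)\ln N-\ln n-1.\qquad ∎$$

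**Theorem 2** *Let $A=[A',A'']\in\mathbb R^{m\times n}$ be light-tailed and $K$-admissible, with $\beta$ bases and triangle number $d$. Suppose that $A'$ has rank $m$ with probability one, and that $A''$ is standard Gaussian with $r\ge60L$ columns. Then*
$$(1-27/r)\ln\beta-4r\ln(en/r)\ \le\ E(\ln\bar\chi_A^*)\ \le\ E(\ln\bar\chi_A)\ \le\ \ln\beta+13L .$$

**Proof.** Only the first inequality needs proof. If $r>m$, then $\ln\beta\le r\ln(en/r)$, and it follows from $\bar\chi^*_A\ge1$.

Let $r\le m$. Write $A''=[G,a,a']$, and take $u=\lfloor r/2\rfloor-1$ and $v=r-2-u$. Then $h=u\ge\max\{r/3,\,28L\}$, so $u\ge d$ and $Q\ge2^u\ge e^{17L}$. Let $\mathcal S$ consist of all loose sets of $m-1-u$ columns of $A'$.

Given a basis of $A$, delete its columns in $A''$ and extend the rest to a basis of $A'$. By Lemma 5, we can then delete $u+1$ columns to reach a member of $\mathcal S$. Each of the three steps involves at most $r$ columns, and there are at most $(en/r)^r$ sets of at most $r$ columns. So $\beta\le|\mathcal S|(en/r)^{3r}$. Lemma 6 now gives
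$$E(\ln\bar\chi_A^*)\ge(1-27/r)\ln\beta-3r\ln(en/r)-\ln n-2,$$
and $\ln n+2\le r\le r\ln(en/r)$. ∎

Moving surplus columns from $A''$ to $A'$, we may take $r=\lceil60L\rceil$. This yields

**Corollary 4** *Consider a sequence of matrices as in Theorem 2, with $n\to\infty$ and $L=o(n)$. (The last condition holds if $K$ is bounded and $d=o(n)$.) Then $E(\ln\bar\chi_A)$ and $E(\ln\bar\chi_A^*)$ both equal $\ln\beta+o(n)$.*

The Gaussian columns cannot simply be omitted. For a block-diagonal matrix, $\bar\chi_A$ is the maximum of its values on the blocks, whereas $\beta$ is a product.

Before turning to the worst case, we record what Lemma 6 says about a standard Gaussian $m\times n$ matrix. Take $A'$ empty, $\mathcal S=\{\emptyset\}$, $u=m-1$ and $v=n-m-1$. Then $N=\binom{n-2}{m-1}\ge\binom nm/n$ and $\ln N\le h\ln n$. Therefore
$$E(\ln(1/\delta))\ge\ln\binom nm-11\ln n-1.\tag{5}$$
If $N<n^4$, the lemma does not apply, but then the right-hand side is negative and the left-hand side is positive.

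**Theorem 3** *Let $1\le d\le m<n$ and $K\ge1$. Let $\Psi$ be the supremum of $E(\ln\bar\chi_A)$ over the $K$-admissible $m\times n$ matrices of triangle number at most $d$ whose random entries are Gaussian with standard deviation $1/K$. Then, with absolute implied constants,*
$$\Big|\Psi-\ln\binom nm-d\ln K\Big|=O\big(d\ln(en/d)\big)\qquad\text{and}\qquad\Psi=\Theta\Big(\ln\binom nm+d\ln\frac{eKn}d\Big).$$
*The second relation also holds without the restriction to Gaussian entries.*

**Proof.** The upper bounds follow from Theorem 1. We give two examples, showing respectively that
$$\Psi\ge\ln\binom nm+d\ln K-O\big(d\ln(en/d)\big)\qquad\text{and}\qquad\Psi=\Omega\big(d\ln(en/d)\big).\tag{6}$$
The first inequality completes the first relation, and a suitable convex combination of the two completes the second. Put $\varepsilon=1/K$.

*First example.* Let $m'=m-d+1$ and $n'=n-d+1$. Start with $[\varepsilon G,\ \varepsilon a,\ e_1+\varepsilon a']$, where $[G,a,a']$ is a standard Gaussian $m'\times n'$ matrix. Label the column $\varepsilon a$ by $0$, and append $d-1$ rows and $d-1$ columns, both labeled $1,\dots,d-1$. New row $t$ has $1+\varepsilon\xi_t$ in column $t-1$ and $\varepsilon\zeta_t$ in column $t$, where the $\xi_t,\zeta_t$ are independent $N(0,1)$ variables. All other new entries are zero. The resulting matrix $A$ is $K$-admissible. Its rows have at most $d$ different supports, so its triangle number is at most $d$.

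Let $U$ be the set of $m'-1$ columns of $G$ whose normal $y$ attains $\delta$. Let $B$ consist of $U$ and the columns $0,\dots,d-1$. Solving the bidiagonal part shows that $B^{-1}A$ has an entry of absolute value
$$\frac{|y_1+\varepsilon y^Ta'|}{\varepsilon\delta}\ \prod_{t=1}^{d-1}\frac{|1+\varepsilon\xi_t|}{\varepsilon|\zeta_t|}.$$
For every $\tau>0$, the density of $1+\tau g$ is at most one on $[-1/2,1/2]$. So $E(\ln|1+\tau g|)\ge-1-\ln2>-2$. The vector $y$ is independent of $a'$ and, up to sign, uniform on the sphere, so $E(\ln|y_1|)\ge-1-\frac12\ln m$. By (5),
$$E(\ln\bar\chi_A)\ge d\ln K+\ln\binom{n'}{m'}-12\ln n-2d-2 .$$
Since $\binom nm\le\binom n{d-1}\binom{n'}{m'}$, the first inequality in (6) follows.

*Second example.* This is a block version of the triangular matrices of [17]. For $t=1,\dots,d$, let
$$m_t=\lceil(m-t+1)/d\rceil,\qquad n_t=\lceil(n-t)/d\rceil.$$
Then $\sum m_t=m$, $\sum n_t=n-1$, $n_t\ge m_t\ge1$ and $n_t\ge n/(2d)$. Divide the rows into blocks of sizes $m_t$. Divide the columns into a single column $a_0$ and blocks of sizes $n_t$. Row block $t$ is standard Gaussian on $a_0$ and on column blocks $1,\dots,t$, and is zero elsewhere. The triangle number is at most $d$. Multiplication by $\varepsilon$ gives the required variance without changing $\bar\chi_A$.

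We construct a null vector $x$ block by block, starting with $x_0=1$. Given its earlier part $x_{<t}$, row block $t$ reads
$$G_tx_t=-\|x_{<t}\|\,g_t ,$$
where $[G_t,g_t]$ is standard Gaussian and independent of the earlier row blocks. Take the basic solution for the basis $B_t$ of $G_t$ that maximizes $V_t=\|B_t^{-1}g_t\|$. The chosen columns form a basis $B$ of $A$, and
$$\bar\chi_A^2\ge1+\|B^{-1}a_0\|^2=\|x\|^2=\prod_{t=1}^d(1+V_t^2).$$

We claim that $V_t^2\ge n_t/2$ with probability at least an absolute constant $c_0>0$. Suppose first that $m_t\ge n_t/2$. For any fixed basis, the norm in question is distributed as the norm of a standard Gaussian $m_t$-vector divided by an independent $|g|$ (Girko; see [15, Lemma 4]). This is at least $\sqrt{m_t}$ with probability bounded away from zero.

If $m_t<n_t/2$, fix $m_t-1$ columns of $G_t$, with unit normal $y$. Then $V_t\ge|y^Tg_t|/\min_z|y^Tz|$, where $z$ runs over the more than $n_t/2$ other columns. These inner products are independent $N(0,1)$ variables. With probability bounded away from zero, the numerator is at least one and the denominator is at most $1/n_t$. This proves the claim.

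It follows that $E(\ln\bar\chi_A)\ge\frac12c_0\,d\ln(1+n/(4d))$, which gives the second inequality in (6). ∎
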